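\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\CC}{\mathrm{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}

\title{Characteristic-Dependent Inequalities for Polynomial Decoders\\ via Dense Varieties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An index code has decoding degree at most $D$ if, once the broadcast message is fixed, every receiver obtains its demand as a polynomial of degree at most $D$ in its side information. The encoder and the block length are arbitrary. We show that the dependence of capacity on the characteristic, known for linear codes, persists at every decoding degree. Let $P$ be a finite or co-finite set of primes and let $\varepsilon>0$. We give networks with an arbitrarily large number $N$ of sources that are linearly solvable in every characteristic in $P$, while over finite fields of any other characteristic, codes of decoding degree up to $c(P,\varepsilon)\sqrt{\log N}$ have rate at most $N^{-1+\varepsilon}$. On each generalized Fano or non-Fano index coding network, codes of decoding degree $D\geq2$ in the wrong characteristic stay at least $2^{-D^{O(1)}}$ below capacity. In particular, there is a network with 14 sources whose capacity is not approached at any fixed decoding degree over any finite ring. The main tool holds in every characteristic: if the zero set of a polynomial map of degree $D$ over $\F_p$ has density at least $p^{-t}$, with $t\geq1$, then it contains a non-empty variety defined by $2^{O(D^2)}t$ equations of degree at most $D$.
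\end{abstract}

\noindent{\footnotesize\textbf{Subject Classification: 68P30, 94A15, 11T06}}

\section*{Introduction}

The best rate of a linear code on a network can change with the characteristic of the field. Dougherty, Freiling and Zeger exploited this, through the Fano and non-Fano matroids, to prove that linear codes do not reach the capacity of every network \cite{DFZ05}, and that a capacity may be approached without being attained \cite{DFZ06}. In index coding, Lubetzky and Stav found gaps of order $N^{1-\varepsilon}$ between scalar linear codes over different fields, where $N$ is the number of sources \cite{LS}. Blasiak, Kleinberg and Lubetzky obtained polynomial gaps for vector linear codes from characteristic-dependent linear rank inequalities \cite{BKL}.

Pe\~na and Sarria \cite{PS} carried this last method to every finite or co-finite set of primes $P$. They start from two index coding networks $\cN_{\cA_n}$ and $\cN_{\cB_n}$, which generalize the Fano and non-Fano instances. From these they build networks that are linearly solvable exactly in the characteristics in $P$, and whose linear capacity in the other characteristics tends to $0$. Their inequalities are proved in two steps. An almost exact configuration is first cut down to an exact one by taking complementary subspaces, at a small cost in codimension. A computation in the exact configuration then detects the characteristic.

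For unrestricted codes the characteristic plays no role, because a long message can be rewritten in another base almost without loss. Every code over a finite field is given by polynomials, so the degree provides a scale that runs from linear codes to all codes. This suggests a question: \emph{at which degree does a code stop depending on its characteristic?} Information inequalities cannot answer it, since they hold for all codes. The results of \cite{DFZ06} do not answer it either, since a fixed degree allows unbounded block length.

We bound the degree at the receivers only, and only in the side information. The encoder may be any function, and a receiver may process the broadcast message in any way. Restrictions on the decoders alone go back to Bar-Yossef, Birk, Jayram and Kol, who considered linear and semi-linear decoders for one-bit messages \cite{BBJK}. Polynomial decoders for noisy channels are studied in \cite{PD}. Our answer is that no fixed decoding degree removes the dependence on the characteristic.

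The proof needs a substitute for each of the two steps of \cite{PS}. A subspace of density $p^{-t}$ is defined by $t$ equations, but a variety of that density may need many more. Mili\'cevi\'c proved that a dense \emph{multilinear} variety contains a subvariety defined by $O(t+1)$ multilinear forms \cite{Mil}. We prove the corresponding statement for arbitrary polynomial maps. This includes the case $p\leq D$, in which a form of degree $D$ cannot be recovered from its polarization. The second step becomes a count modulo $p$, which sets McKay's proof of Cauchy's theorem \cite{McK} against the Chevalley--Warning theorem.

\textbf{Organization and contributions.} Section 1 contains the theorem on dense varieties (Theorem \ref{thm:dense}) and two characteristic-dependent inequalities for sets whose coordinates depend polynomially on one another (Theorems \ref{thm:circuits} and \ref{thm:cube}). Section 2 applies them to codes.
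\begin{itemize}
\item For every finite or co-finite $P$, the wrong characteristic can cost a factor $N^{1-\varepsilon}$ at all decoding degrees up to $c\sqrt{\log N}$ (Theorem \ref{thm:gap}). The exponent $1$ cannot be improved.
\item On the fixed networks $\cN_{\cA_n}$ and $\cN_{\cB_n}$, the wrong characteristic costs at least $2^{-D^{c}}$ at decoding degree $D\geq2$, uniformly in the field and the block length (Theorem \ref{thm:fixed}). For $\cN_{\cB_n}$ over $\F_p$ with $p\mid n$, the decoding degree needed to come within $\delta$ of capacity is $(\log(1/\delta))^{\Theta(1)}$.
\item Disjoint unions give gaps of both kinds over all finite rings at once (Corollary \ref{cor:rings}).
\item When $D$ is smaller than the characteristic, decoding degree $D$ gains at most a factor $2^{O(D^2)}$ over linear codes, on every index coding network (Corollary \ref{cor:large}).
\end{itemize}

\section{Characteristic-dependent inequalities for polynomial maps}

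In this section $p$ is a prime and $X=\F_p^k$, with $k\geq1$. A polynomial map has degree at most $D$ if all its coordinates do. An \emph{$(r,D)$-variety} in $\F_p^M$ is the set of common zeros of at most $r$ polynomials of degree at most $D$. The \emph{density} of $Y\subseteq\F_p^M$ is $\mu(Y)=|Y|/p^M$, and we write $\HH(Y)=\log_p|Y|$.

A \emph{dependency} on a finite set $E$ is a pair $(e,S)$ with $e\in E$ and $S\subseteq E-e$. Let $\cR$ be a family of dependencies. A non-empty set $Z\subseteq X^E$ \emph{satisfies $\cR$ in degree $D$} if for every $(e,S)\in\cR$ there is a polynomial map $g_{e,S}:X^S\to X$ of degree at most $D$ such that
\begin{equation}\label{eq:dep}
z_e=g_{e,S}(z_S)\qquad\text{for all }z\in Z.
\end{equation}
This property is preserved by translating $Z$. The following two lemmas are used throughout.

\begin{lem}[Chevalley and Warning \cite{War}]\label{lem:CW}
Consider polynomials on $\F_p^M$ whose degrees add up to at most $d$.

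(i) If $d<M$, the number of common zeros is divisible by $p$.

(ii) If there is a common zero, the set of common zeros has density at least $p^{-d}$.
\end{lem}

\begin{lem}\label{lem:scale}
Fix $p$, $\cR$, $D$ and positive numbers $a$, $K$. Suppose that $k\leq Kt$ whenever $t\geq1$ and some $Z\subseteq(\F_p^k)^E$ with $\HH(Z)\geq ak-t$ satisfies $\cR$ in degree $D$. Then every $Z\subseteq(\F_p^k)^E$ that satisfies $\cR$ in degree $D$ has $\HH(Z)\leq(a-1/K)k$.
\end{lem}

\begin{proof}
The Cartesian power $Z^j\subseteq(X^j)^E$ also satisfies $\cR$ in degree $D$. Hence $jk\leq K\max\{1,\,j(ak-\HH(Z))\}$. Now take $j>K$.
\end{proof}

\textbf{Dense varieties.} The next theorem takes the place of complementary subspaces. It is essential that the bound be linear in $t$, because $t$ will be proportional to the block length. The statement is modelled on the multilinear theorem of \cite{Mil}, and dependent random choice and random linear combinations of equations are familiar tools from that setting. Our main step is to show that the map takes few values on a suitable variety of lower degree.

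\begin{thm}\label{thm:dense}
There are integers $K_D\leq2^{O(D^2)}$, independent of $p$, with the following property. Let $\varphi:\F_p^M\to\F_p^{M'}$ be a polynomial map of degree at most $D$, let $t\geq1$, and let $Y\subseteq\varphi^{-1}(0)$ have density at least $p^{-t}$. Then some $(K_Dt,D)$-variety is contained in $\varphi^{-1}(0)$ and meets $Y$.
\end{thm}

\begin{proof}
We use induction on $D$. If $D=0$, then $\varphi=0$ and we take $K_0=0$. Let $D\geq1$, and put
\[
\delta=p^{-t},\qquad J=2^{D+1}-1,\qquad r=K_{D-1}(2t+1),\qquad T=JDr+2t+D+2,\qquad\eta=p^{-T}.
\]
Call a value of $\varphi$ \emph{popular} if its fibre has density at least $\eta$. There are at most $p^T$ popular values. Let $U$ be the set of points whose value is not popular.

\emph{Step 1: a variety of lower degree.} For $h\in\F_p^M$ define
\[
Y_h=\{y\in Y:y+h\in Y\},\qquad U_h=\{x\in U:\varphi(x+h)=\varphi(x)\}.
\]
For uniform $h$, the mean of $\mu(Y_h)$ is $\mu(Y)^2\geq\delta^2$. The mean of $\mu(U_h)$ is the sum of the squared densities of the fibres contained in $U$, which is at most $\eta$. So we can fix $h$ with
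\[
\mu(Y_h)-\frac{\delta^2}{2\eta}\,\mu(U_h)\geq\frac{\delta^2}{2}.
\]
For this $h$,
\begin{equation}\label{eq:h}
\mu(Y_h)\geq p^{-2t-1},\qquad\mu(U_h)\leq2\eta/\delta^2\leq p^{2t+1-T}.
\end{equation}
The map $x\mapsto\varphi(x+h)-\varphi(x)$ has degree at most $D-1$ and vanishes on $Y_h$. By induction it vanishes on an $(r,D-1)$-variety $W'$ that meets $Y_h\subseteq Y$. In particular $W'\cap U\subseteq U_h$.

\emph{Step 2: $\varphi$ takes at most $p^{JT}$ values on $W'$.} Fix $x\in W'$ and choose $h_1,\ldots,h_{D+1}$ uniformly and independently. For the $J$ non-zero vectors $\omega\in\{0,1\}^{D+1}$ put $x_\omega=x+\sum_i\omega_ih_i$. The event that all $x_\omega$ lie in $W'$ is defined by at most $Jr$ equations of degree less than $D$, and it occurs when all $h_i$ are zero. By Lemma \ref{lem:CW}(ii), its probability is at least $p^{-JDr}$. Each $x_\omega$ is uniformly distributed. By (\ref{eq:h}), the probability that some $x_\omega$ lies in $U_h$ is therefore at most
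\[
Jp^{2t+1-T}<p^{D+1+2t+1-T}=p^{-JDr}.
\]
Hence, for some choice of the $h_i$, every $x_\omega$ lies in $W'-U$. The differences of order $D+1$ of $\varphi$ vanish, so
\[
\varphi(x)=\sum_{\omega\neq0}(-1)^{|\omega|+1}\varphi(x_\omega).
\]
Thus $\varphi(x)$ is determined by a list of $J$ popular values, and $|\varphi(W')|\leq p^{JT}$.

\emph{Step 3: removing the non-zero values.} Let $s=\lfloor JT\rfloor+1$. A uniformly random linear map $\lambda:\F_p^{M'}\to\F_p^s$ kills a given non-zero vector with probability $p^{-s}$. So some $\lambda$ kills no non-zero element of $\varphi(W')$. Then
\[
W=\{x\in W':\lambda\varphi(x)=0\}=W'\cap\varphi^{-1}(0),
\]
and this set meets $Y$. It is defined by at most $r+JT+1$ equations of degree at most $D$. Since $t\geq1$, this number is at most $K_Dt$ for
\[
K_D=3(1+J^2D)K_{D-1}+J(D+4)+1.
\]
The recursion gives $K_D\leq2^{O(D^2)}$.
\end{proof}

\begin{rem}
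Exponential growth of $K_D$ cannot be avoided. The set $(\F_2^D-\{0\})^j$ is the zero set of a map of degree $D$ and has density at least $2^{-j2^{1-D}}$. Suppose that an $(r,D)$-variety inside it contains $(z_1,\ldots,z_j)$. This is then its only point in the $j$-dimensional space $\F_2z_1\times\cdots\times\F_2z_j$, so $rD\geq j$ by Lemma \ref{lem:CW}(i). Taking $j$ large gives $K_D\geq2^{D-1}/D$.
\end{rem}

\textbf{Inequalities from the generalized Fano and non-Fano circuits.} Let $n\geq2$ and $E=\{A_1,\ldots,A_{n+1},B_1,\ldots,B_{n+1},C\}$. As in \cite{PS}, consider the \emph{circuits}
\[
\{A_1,\ldots,A_{n+1},C\},\qquad\{A_j:j\neq i\}\cup\{B_i\},\qquad\{A_i,B_i,C\}\qquad(1\leq i\leq n+1).
\]
The family $\cA_n$ consists of these together with $\{B_1,\ldots,B_{n+1}\}$. The family $\cB_n$ consists of these together with $\{B_1,\ldots,B_{n+1},C\}$. We identify each family with the set of dependencies $(e,\Gamma-e)$, where $\Gamma$ is one of its circuits and $e\in\Gamma$. In both families the coordinates $A_1,\ldots,A_{n+1}$ determine all the others, so $\HH(Z)\leq(n+1)k$.

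The first lemma below says that a polynomial group law on a variety with few equations must have $p$-torsion. The second produces a group law without $p$-torsion from a set $Z$ for which the bound $(n+1)k$ is nearly attained in the wrong characteristic. For an operation $\oplus$ on $X$ we write $[1]x=x$ and $[j+1]x=x\oplus[j]x$.

\begin{lem}\label{lem:cauchy}
Let $n,\Delta\geq2$. Let $\oplus:X^2\to X$ and $\nu:X\to X$ be polynomial maps of degree at most $\Delta$ that send $0$ to $0$. Let $V\subseteq X^3$ be an $(r,\Delta)$-variety containing $0$, and suppose that for every $(x,y,w)\in V$:

(i) $x\oplus y=y\oplus x$, \ $(x\oplus y)\oplus w=x\oplus(y\oplus w)$, \ $x\oplus0=x$, \ and $x\oplus\nu(x)=0$.

(ii) If $p\nmid n$, then $[n]x=0$. If $p\mid n$, then $[n]x=0$ implies $x=0$.

\noindent Then $k\leq2^{\Delta^c}r$, where $c$ depends only on $n$.
\end{lem}

\begin{proof}
\emph{Case $p>\Delta^n$.} Here $p\nmid n$. Suppose that $k>r\Delta^2$. Split the equations that express $(x,0,0)\in V$ into their homogeneous parts. The degrees of these parts add up to at most $r\Delta^2$, and they all vanish at $0$. By Lemma \ref{lem:CW}(i) there is $x\neq0$ with $(\lambda x,0,0)\in V$ for all $\lambda\in\F_p$. Therefore
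\[
(\lambda x)\oplus0=0\oplus(\lambda x)=\lambda x,\qquad[n](\lambda x)=0 .
\]
All terms have degree less than $p$ in $\lambda$, so these are identities of polynomials in $\lambda$. Let $(u,v)\mapsto L_1u+L_2v$ be the linear part of $\oplus$. The first identities give $L_1x=L_2x=x$. By induction, the coefficient of $\lambda$ in $[j](\lambda x)$ is $jx$. So $nx=0$, a contradiction. Thus $k\leq r\Delta^2$.

\emph{Case $p\leq\Delta^n$.} Put $L=2np$. Let $\cT$ be the set of expressions built from $x_1,\ldots,x_p,0,\oplus,\nu$ with at most $L$ occurrences of these symbols. Writing them in prefix notation shows that $|\cT|\leq(p+4)^L$. Each defines a map $X^p\to X$ of degree at most $\Delta^L$. Let
\[
G=\{x\in X^p:(u(x),v(x),w(x))\in V\text{ for all }u,v,w\in\cT\}.
\]
The set $G$ contains $0$ and is invariant under the cyclic shift of the $p$ coordinates. At a point of $G$, rules (i) and (ii) apply to the values of any expressions in $\cT$.

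Write $\Sigma(y_1)=y_1$ and $\Sigma(y_1,\ldots,y_j)=y_1\oplus\Sigma(y_2,\ldots,y_j)$. Let $y_1,\ldots,y_j$ be coordinates of a point of $G$, with repetitions allowed, and let $1\leq i<j\leq np$. Associativity and induction on $i$ give
\begin{equation}\label{eq:assoc}
\Sigma(y_1,\ldots,y_i)\oplus\Sigma(y_{i+1},\ldots,y_j)=\Sigma(y_1,\ldots,y_j).
\end{equation}
We count the set $\Omega=\{x\in G:\Sigma(x_1,\ldots,x_p)=0\}$ modulo $p$ in two ways.

The first count is McKay's \cite{McK}. By commutativity and (\ref{eq:assoc}), the cyclic shift preserves $\Omega$. A fixed point has the form $(y,\ldots,y)$ with $[p]y=0$. By (\ref{eq:assoc}), if $[b]y=0$, then $[a+b]y=[a]y$ whenever $a\geq1$ and $a+b\leq np$. If $p\mid n$, this gives $[n]y=0$, and so $y=0$. If $p\nmid n$, choose $1\leq j\leq n$ with $jp\equiv1\pmod n$. Then $[jp]y=0$ because $[p]y=0$, and $[jp]y=y$ because $[n]y=0$. In both cases the origin is the only fixed point. All other orbits have $p$ elements, so
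\begin{equation}\label{eq:one}
|\Omega|\equiv1\pmod p .
\end{equation}

For the second count, let $x\in G$ and $s=\Sigma(x_2,\ldots,x_p)$. If $x_1=\nu(s)$, then $x_1\oplus s=0$. Conversely, if $x_1\oplus s=0$, then
\[
x_1=x_1\oplus(s\oplus\nu(s))=(x_1\oplus s)\oplus\nu(s)=\nu(s).
\]
So $\Omega$ is in bijection with the set of $(x_2,\ldots,x_p)\in X^{p-1}$ such that $(\nu(s),x_2,\ldots,x_p)\in G$. This set is defined by at most $r(p+4)^{3L}$ equations of degree at most $\Delta^{L+p}\leq\Delta^{2L}$. Lemma \ref{lem:CW}(i) and (\ref{eq:one}) force
\[
(p-1)k\leq r(p+4)^{3L}\Delta^{2L}.
\]
Since $p\leq\Delta^n$ and $L=2np$, the lemma follows.
\end{proof}

For exact representations, the passage from circuits to an abelian group is classical; see Mat\'u\v{s} \cite{Mat} and \cite{DFZ06}. Theorem \ref{thm:dense} lets us carry it out when $Z$ has only an exponentially small fraction of the ideal number of points.

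\begin{lem}\label{lem:group}
Let $D\geq2$ and $t\geq1$. Suppose that $Z\subseteq X^E$ satisfies $\cA_n$ in degree $D$ and $p\nmid n$, or that it satisfies $\cB_n$ in degree $D$ and $p\mid n$. If $\HH(Z)\geq(n+1)k-t$, then there exist $\oplus$, $\nu$ and $V$ as in Lemma \ref{lem:cauchy} with $\Delta\leq D^c$ and $r\leq2^{D^c}t$, where $c$ depends only on $n$.
\end{lem}

\begin{proof}
Enlarge $Z$ to the set of all solutions of the equations (\ref{eq:dep}).

\emph{Step 1: a base point.} Let $I_0=\{A_1,\ldots,A_{n+1}\}$, and let $I_i=(I_0-A_i)\cup\{C\}$ for $1\leq i\leq n+1$. Let $I$ be one of these $n+2$ sets. From the coordinates in $I$, the first circuit gives the missing member of $I_0\cup\{C\}$, and the circuits $\{A_j:j\neq i\}\cup\{B_i\}$ then give the $B_i$. This defines a map $\zeta_I:X^I\to X^E$ of degree at most $D^2$ that keeps the coordinates in $I$ and has $\zeta_I(z_I)=z$ for $z\in Z$. The projection $Z_I$ of $Z$ to $X^I$ therefore has $|Z|$ points. It equals $\zeta_I^{-1}(Z)$, the zero set of a map of degree at most $D^3$.

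Put $r_0=K_{D^3}(t+n+2)$. Call a point of $Z_I$ \emph{good} if it lies in an $(r_0,D^3)$-variety contained in $Z_I$. By Theorem \ref{thm:dense}, the points of $Z_I$ that are not good have density less than $p^{-t-n-2}$. So there are fewer than $|Z|/(n+2)$ of them, and some $z\in Z$ has all its $n+2$ projections good. After a translation we may assume that $z=0$. All the maps $g_{e,S}$ and $\zeta_I$ now send $0$ to $0$.

In the rest of the proof, implied constants depend only on $n$. We say that a statement about $x\in X^j$ holds \emph{locally} if it holds on an $(O(r_0),D^{O(1)})$-variety containing $0$. There are two rules. First, a conjunction of $O(1)$ local statements is local, since we can collect their equations. Second, a local statement remains local after substituting a polynomial map of degree $D^{O(1)}$ that sends $0$ to $0$, since we can substitute it in the equations. We shall use these rules $O(1)$ times. By the choice of the base point, $\zeta_I(y)\in Z$ holds locally for each $I$.

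\emph{Step 2: coordinates.} Let $f(a)$ and $b_i(a)$ be the coordinates $C$ and $B_i$ of $\zeta_{I_0}(a)$. The map $b_i$ does not depend on $a_i$. Write $a_{-i}=(a_j)_{j\neq i}$, and let $\alpha_i(a_{-i};y)$ be the coordinate $A_i$ of $\zeta_{I_i}(a_{-i},y)$. Locally,
\begin{equation}\label{eq:inv}
f\big(a_1,\ldots,\alpha_i(a_{-i};y),\ldots,a_{n+1}\big)=y,\qquad\alpha_i\big(a_{-i};f(a)\big)=a_i .
\end{equation}
Put $\iota_i(y)=\alpha_i(0;y)$. For $\mathbf x\in X^{n+1}$ define
\[
\iota(\mathbf x)=(\iota_1(x_1),\ldots,\iota_{n+1}(x_{n+1})),\qquad\sigma=f\circ\iota,\qquad\beta_i=b_i\circ\iota .
\]
Locally, the point with coordinates $\iota_i(x_i)$, $\beta_i(\mathbf x)$ and $\sigma(\mathbf x)$ lies in $Z$. Let $ye_i$ be the tuple with $y$ in position $i$ and $0$ elsewhere. By (\ref{eq:inv}), $\sigma(ye_i)=y$ locally.

Let $\mathbf x^i$ be $\mathbf x$ with its $i$-th entry replaced by $0$, so that $\beta_i(\mathbf x)=\beta_i(\mathbf x^i)$. The circuit $\{A_i,B_i,C\}$ gives maps $u_i$, $v_i$ with $z_{B_i}=u_i(z_{A_i},z_C)$ and $z_C=v_i(z_{A_i},z_{B_i})$ on $Z$. Applying them at $\mathbf x^i$ and at $\mathbf x$, we obtain locally
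\[
\beta_i(\mathbf x)=u_i(0,\sigma(\mathbf x^i)),\qquad\sigma(\mathbf x^i)=v_i(0,\beta_i(\mathbf x)),\qquad\sigma(\mathbf x)=v_i(\iota_i(x_i),\beta_i(\mathbf x)).
\]
Put $\psi_i(x,y)=v_i(\iota_i(x),u_i(0,y))$. It follows that, locally,
\begin{equation}\label{eq:zero}
\beta_i(\mathbf x)=0\iff\sigma(\mathbf x^i)=0,
\end{equation}
\begin{equation}\label{eq:peel}
\sigma(\mathbf x)=\psi_i(x_i,\sigma(\mathbf x^i)).
\end{equation}

\emph{Step 3: the group law.} All identities in this step and the next hold locally. For $i\neq j$, (\ref{eq:peel}) gives $\psi_i(x,y)=\sigma(xe_i+ye_j)=\psi_j(y,x)$. There are at least three indices, so
\[
\psi_1(x,y)=\psi_2(y,x)=\psi_3(x,y)=\psi_1(y,x).
\]
Hence $x\oplus y:=\psi_1(x,y)$ is commutative and agrees with every $\psi_i$. Also $x\oplus0=\sigma(xe_1)=x$. Apply (\ref{eq:peel}) to $(x,y,w,0,\ldots,0)$, once with $i=1$ and once with $i=3$. This gives $x\oplus(y\oplus w)=w\oplus(x\oplus y)$, and associativity follows. Repeated use of (\ref{eq:peel}) gives $\sigma(\mathbf x)=x_1\oplus\cdots\oplus x_{n+1}$.

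To construct inverses, put
\[
\theta(x)=\alpha_2(\iota_1(x),0,\ldots,0;0),\qquad\nu(x)=f(\theta(x)e_2).
\]
The second identity in (\ref{eq:inv}) gives $\iota_2(\nu(x))=\theta(x)$. The first then gives
\[
x\oplus\nu(x)=f(\iota_1(x),\theta(x),0,\ldots,0)=0 .
\]

\emph{Step 4: the last circuit.} Take $\mathbf x=(x,\ldots,x,\nu([n-1]x))$. By Step 3,
\[
\sigma(\mathbf x^i)=0\quad(i\leq n),\qquad\sigma(\mathbf x^{n+1})=[n]x,\qquad\sigma(\mathbf x)=x.
\]
By (\ref{eq:zero}), $\beta_1(\mathbf x)=\cdots=\beta_n(\mathbf x)=0$. For $\cA_n$, the circuit $\{B_1,\ldots,B_{n+1}\}$ forces $\beta_{n+1}(\mathbf x)=0$, and (\ref{eq:zero}) gives $[n]x=0$. For $\cB_n$, suppose that $[n]x=0$. Then $\beta_{n+1}(\mathbf x)=0$ by (\ref{eq:zero}), and the circuit $\{B_1,\ldots,B_{n+1},C\}$ forces $x=\sigma(\mathbf x)=0$.

So conditions (i) and (ii) of Lemma \ref{lem:cauchy} hold locally. The maps $\oplus$ and $\nu$ have degree $D^{O(1)}$, and $r_0\leq2^{O(D^6)}t$.
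\end{proof}

\begin{thm}\label{thm:circuits}
For every $n\geq2$ there is $c=c(n)$ such that the following holds for all $D\geq2$, all $p$ and all $k$. If $Z\subseteq X^E$ satisfies $\cA_n$ in degree $D$ and $p\nmid n$, or satisfies $\cB_n$ in degree $D$ and $p\mid n$, then
\[
\HH(Z)\leq\big(n+1-2^{-D^c}\big)k .
\]
For each family, the inequality fails in every other characteristic.
\end{thm}

\begin{proof}
If $\HH(Z)\geq(n+1)k-t$ with $t\geq1$, then Lemmas \ref{lem:group} and \ref{lem:cauchy} give $k\leq2^{D^c}t$. Lemma \ref{lem:scale} yields the inequality. For the last assertion, consider the $n+2$ linear forms
\begin{equation}\label{eq:forms}
y_0=z_C-\sum_jz_{A_j},\qquad y_i=z_{B_i}-\sum_{j\neq i}z_{A_j}\quad(1\leq i\leq n+1).
\end{equation}
We have $y_0-y_i=z_C-z_{A_i}-z_{B_i}$ and $\sum_{i\geq1}y_i-ny_0=\sum_iz_{B_i}-nz_C$. So their common kernel satisfies $\cA_n$ in degree $1$ when $p\mid n$, and $\cB_n$ in degree $1$ when $p\nmid n$. It has dimension $(n+1)k$.
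\end{proof}

\textbf{Inequalities with a polynomial gap.} Now let $E=\{0,1\}^m$ and $N=2^m$, and put $b(x)=\sum_{i\leq x}\binom mi$. Every function $E\to\F_p$ is given by a unique multilinear polynomial. A matrix $(M_{uv})_{u,v\in E}$ over $\F_p$ has \emph{column degree at most $d$} if each function $u\mapsto M_{uv}$ has degree at most $d$. Its rank is then at most $b(d)$.

Let $Q$ be a finite set of primes, and choose a power $q_\ell>1$ of each $\ell\in Q$. Let $\rho(u,v)$ be the Hamming distance. Two distinct points $u$, $v$ are \emph{linked} if some $q_\ell$ divides $\rho(u,v)$, and \emph{unlinked} otherwise. The next lemma is a variant of the constructions of Frankl and Wilson \cite{FW} and Alon \cite{Alon}, which were brought to index coding in \cite{LS}.

\begin{lem}\label{lem:matrices}
There is a matrix over $\F_p$ with ones on the diagonal such that:

(i) If $p\in Q$, it vanishes at unlinked pairs and has column degree at most $q_p$.

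(ii) If $p\notin Q$, it vanishes at linked pairs and has column degree at most $\sum_{\ell\in Q}m/q_\ell$.
\end{lem}

\begin{proof}
With $\rho=\rho(u,v)$, take respectively
\[
M_{uv}=\binom{\rho-1}{q_p-1},\qquad M_{uv}=\prod_{\ell\in Q}(-1)^{\lfloor m/q_\ell\rfloor}\binom{\rho/q_\ell-1}{\lfloor m/q_\ell\rfloor}.
\]
The first expression is an integer, and it is $(-1)^{q_p-1}\equiv1\pmod p$ at $\rho=0$. By Lucas' theorem it is divisible by $p$ when $q_p\nmid\rho$. The second is a $p$-adic integer when $p\notin Q$, because binomial polynomials map $p$-adic integers to $p$-adic integers. It equals $1$ at $\rho=0$ and vanishes when $\rho\leq m$ is a positive multiple of some $q_\ell$.

For fixed $v$, the distance $\rho$ is affine in $u$. So each column has a multilinear expansion over $\mathbb Q$ within the stated degree. The coefficients of this expansion are integer combinations of the entries, and we can reduce them modulo $p$.
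\end{proof}

\begin{lem}\label{lem:dual}
Let $\cR=\{(u,S_u):u\in E\}$. Let $M$ be a matrix over $\F_p$ of column degree at most $d$, with $M_{uu}=1$ and $M_{uv}=0$ for $v\in S_u$. If $Z\subseteq X^E$ satisfies $\cR$ in degree $D\geq1$, then
\[
\HH(Z)\leq\Big(N-\frac{N}{DK_D\,b(Dd)}\Big)k .
\]
\end{lem}

\begin{proof}
Suppose that $\HH(Z)\geq Nk-t$ with $t\geq1$. The map $\varphi(x)=(x_u-g_{u,S_u}(x_{S_u}))_{u\in E}$ vanishes on $Z$. By Theorem \ref{thm:dense}, $\varphi^{-1}(0)$ contains a non-empty variety $W$ with equations $f_1,\ldots,f_r$ of degree at most $D$, where $r\leq K_Dt$. Fix $z\in W$.

For $x\in X^E$ and $u\in E$ put $x^{(u)}=(M_{uv}x_v)_{v\in E}$. As a function of $u$, the value $f_j(z+x^{(u)})$ is a multilinear polynomial of degree at most $Dd$. Its $b(Dd)$ coefficients are polynomials of degree at most $D$ in $x$. Consider the system that sets all these coefficients to zero, for all $j$. The point $x=0$ is a solution. If $x$ is any solution, then $z+x^{(u)}\in W$ for every $u$. The points $z$ and $z+x^{(u)}$ are zeros of $\varphi$ that agree on $S_u$. Hence they agree at $u$, which means that $x_u=0$.

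The system therefore has exactly one solution. Lemma \ref{lem:CW}(i) gives $Nk\leq DK_D\,b(Dd)\,t$, and Lemma \ref{lem:scale} completes the proof.
\end{proof}

\begin{thm}\label{thm:cube}
Let $P$ be a finite or co-finite set of primes and let $\varepsilon>0$. There is $c>0$ such that for every sufficiently large $m$ there is a family $\cR_{P,m}=\{(u,S_u):u\in E\}$ with the following properties.

(i) If $p\in P$, some matrix over $\F_p$ of rank at most $N^\varepsilon$ has $M_{uu}=1$ and $M_{uv}=0$ for $v\notin S_u\cup\{u\}$.

(ii) If $p\notin P$ and $Z\subseteq X^E$ satisfies $\cR_{P,m}$ in degree $D$, where $1\leq D\leq c\sqrt m$, then
\[
\HH(Z)\leq(N-N^{1-\varepsilon})k .
\]
\end{thm}

\begin{proof}
Choose $0<\eta<1/2$ with binary entropy at most $\varepsilon/2$. Then $b(\eta m)\leq N^{\varepsilon/2}$.

If $P$ is finite, take $Q=P$. Let $q_\ell$ be the largest power of $\ell$ not exceeding $\eta m$, and let $S_u$ be the set of points linked to $u$. The matrix of Lemma \ref{lem:matrices} has column degree at most $\eta m$ for $p\in P$, and at most $d=\sum_{\ell\in Q}\ell/\eta$ for $p\notin P$.

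If $P$ is co-finite, take $Q$ to be its complement. Let $q_\ell$ be the least power of $\ell$ that is at least $|Q|/\eta$, and let $S_u$ be the set of points unlinked to $u$. The matrix has column degree at most $\eta m$ for $p\in P$, and at most $d=\sum_{\ell\in Q}q_\ell$ for $p\notin P$.

In both cases (i) follows. In both cases Lemma \ref{lem:dual} applies when $p\notin P$, with $d$ independent of $m$ and $p$. Since $DK_D\leq2^{O(D^2)}$, we can choose $c$ so that $DK_D\leq N^{\varepsilon/2}$ for $1\leq D\leq c\sqrt m$. For large $m$ we also have $Dd\leq\eta m$. Hence $DK_D\,b(Dd)\leq N^\varepsilon$, which gives (ii).
\end{proof}

When the degree is smaller than the characteristic, every family of dependencies can be linearized at a bounded cost.

\begin{prop}\label{prop:linear}
Let $\cR$ be a family of dependencies on any finite set $E$, and let $1\leq D<p$. Suppose that a set of density at least $p^{-t}$, with $t\geq1$, satisfies $\cR$ in degree $D$. Then there are linear maps $L_{e,S}:X^S\to X$ such that $L(x)=(x_e-L_{e,S}(x_S))_{(e,S)\in\cR}$ has rank at most $D^2K_Dt$.
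\end{prop}

\begin{proof}
Let $\varphi(x)=(x_e-g_{e,S}(x_S))_{(e,S)\in\cR}$. By Theorem \ref{thm:dense}, $\varphi^{-1}(0)$ contains a non-empty $(K_Dt,D)$-variety. Translate so that this variety contains $0$, and let $L$ be the linear part of $\varphi$. It has the required form. By Lemma \ref{lem:CW}(ii), the common zeros of the homogeneous parts of the equations of the variety have density at least $p^{-D^2K_Dt}$. For such a zero $x$ we have $\varphi(\lambda x)=0$ for all $\lambda\in\F_p$. Since $D<p$, the coefficient $L(x)$ of $\lambda$ vanishes. So $\ker L$ has density at least $p^{-D^2K_Dt}$.
\end{proof}

\section{Network Coding}

A family $\cR$ of dependencies on $E$ defines an \emph{index coding network} $\cN$. Its sources are the elements of $E$. Each $(e,S)\in\cR$ is a receiver that demands the message of $e$ and has the messages of $S$ as side information. Following \cite{PS}, $\cN[j]$ denotes the network with $j$ intermediate nodes, each of which hears all sources and is heard by all receivers.

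A \emph{$(k,s)$-solution} of $\cN[j]$ over an alphabet $R$ consists of an encoder $f:(R^k)^E\to R^{js}$ and decoders $g_{e,S}$ such that
\[
g_{e,S}(f(x),x_S)=x_e\qquad\text{for all }x\in(R^k)^E\text{ and }(e,S)\in\cR .
\]
Its rate is $k/s$, and the \emph{capacity} is the supremum of the rates. The network is \emph{solvable} if it has a $(1,1)$-solution. Sending all messages uncoded shows that a network with $N$ sources has linear capacity at least $1/N$ over every field.

From now on $R$ is a finite ring with $1\neq0$, not necessarily commutative. A polynomial of degree at most $D$ over $R$ is a sum of terms $r_0x_1r_1\cdots x_ir_i$ with $i\leq D$, where the $r$'s are constants and the $x$'s are variables.

\begin{defn}
A solution over $R$ has \emph{decoding degree at most $D$} if, for every receiver and every broadcast message $y$, the map $g_{e,S}(y,\cdot)$ is given by polynomials of degree at most $D$. The supremum of the rates of these solutions is denoted by $\CC_D^R$.
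\end{defn}

Linear codes have decoding degree at most $1$. Over a finite field $\F$ every function is a polynomial, so $\CC_D^{\F}$ increases to the capacity as $D\to\infty$. The following lemma turns the inequalities of Section 1 into bounds over rings.

\begin{lem}\label{lem:rings}
Let $0\leq a<|E|$. Suppose that, for every prime $p$ dividing $|R|$ and every $k$, each set $Z\subseteq(\F_p^k)^E$ satisfying $\cR$ in degree $D$ has $\HH(Z)\leq ak$. Then
\[
\CC_D^R(\cN[j])\leq\frac{j}{|E|-a}.
\]
\end{lem}

\begin{proof}
We claim that $|Z|\leq|R|^{ak}$ whenever $Z\subseteq(R^k)^E$ satisfies (\ref{eq:dep}) with polynomials of degree at most $D$ over $R$. We use induction on $|R|$, the claim being trivial for the zero ring. Take a prime $p$ dividing $|R|$, and let $I=\{x\in R:px=0\}$. This is a non-zero two-sided ideal and a vector space over $\F_p$. The image of $Z$ modulo $I$ satisfies the reduced equations, so it has at most $|R/I|^{ak}$ points.

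For $z\in Z$, the set $\{w\in(I^k)^E:z+w\in Z\}$ satisfies
\[
w_e=g_{e,S}(z_S+w_S)-g_{e,S}(z_S).
\]
After expansion, every term on the right is a multi-additive map with values in $I$, evaluated at between $1$ and $D$ entries of $w_S$. So the right side is a polynomial map of degree at most $D$ over $\F_p$. By hypothesis this set has at most $|I|^{ak}$ points. Multiplying the two bounds proves the claim.

In a $(k,s)$-solution of decoding degree at most $D$, the claim applies to every fibre of the encoder. There are at most $|R|^{js}$ fibres, so $|E|k\leq js+ak$.
\end{proof}

\textbf{Applications.} Logarithms are now to base $2$.

\begin{thm}\label{thm:gap}
Let $P$ be a finite or co-finite set of primes and let $0<\varepsilon<1$. There is $c>0$ such that, for every sufficiently large power of two $N$, some network $\cN[j]$ with $N$ sources and $N$ receivers has the following properties.

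(i) It has a linear $(1,1)$-solution over every field whose characteristic is in $P$.

(ii) If no prime in $P$ divides $|R|$, and $1\leq D\leq c\sqrt{\log N}$, then
\[
\CC_D^R(\cN[j])\leq N^{-1+\varepsilon}.
\]
\end{thm}

\begin{proof}
Apply Theorem \ref{thm:cube} with $\varepsilon/3$. Let $\cN$ be the network of $\cR_{P,m}$, and let $j=\lfloor N^{\varepsilon/3}\rfloor$. For (i), let $M$ be the matrix of Theorem \ref{thm:cube}(i), and broadcast the coordinates of $Mx$ in a basis of the column space of $M$. Receiver $u$ learns $(Mx)_u=x_u+\sum_{v\in S_u}M_{uv}x_v$, and hence $x_u$. For (ii), Theorem \ref{thm:cube}(ii) and Lemma \ref{lem:rings} give the bound $j/N^{1-\varepsilon/3}\leq N^{-1+\varepsilon}$.
\end{proof}

The networks in Theorem \ref{thm:gap} grow with the degree. In the next theorem one network serves for all degrees. Let $\cN_{\cA_n}$ and $\cN_{\cB_n}$ be the networks of $\cA_n$ and $\cB_n$, as in \cite{PS}. With $n+2$ intermediate nodes, the forms (\ref{eq:forms}) give a linear $(1,1)$-solution of the first when the characteristic divides $n$, and of the second when it does not. Rewriting long messages in a suitable base shows that rates tending to $1$ are achievable over every alphabet. No rate exceeds $1$, because the $A_i$ and the broadcast message determine all messages. So both networks have capacity $1$.

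\begin{thm}\label{thm:fixed}
For every $n\geq2$ there is $c=c(n)$ such that the following hold for all $D\geq2$.

(i) If $|R|$ is coprime to $n$, then $\CC_D^R(\cN_{\cA_n}[n+2])\leq1-2^{-D^c}$.

(ii) If every prime factor of $|R|$ divides $n$, then $\CC_D^R(\cN_{\cB_n}[n+2])\leq1-2^{-D^c}$.

(iii) If $p\mid n$, then $\CC_D^{\F_p}(\cN_{\cB_n}[n+2])\geq1-c\,2^{-D/n^2}$.
\end{thm}

\begin{proof}
Here $|E|=2n+3$. Theorem \ref{thm:circuits} and Lemma \ref{lem:rings} bound the capacities in (i) and (ii) by $(n+2)/(n+2+2^{-D^c})$. Enlarging $c$ gives the stated form.

For (iii), we may assume that $D$ is large in terms of $n$. Put $h=\lfloor D/n^2\rfloor$, and choose an integer $q\equiv1\pmod n$ with $p^h-n<q\leq p^h$. Identify $\mathbb Z/q$ with a subset of $\F_p^h$. Let $Z\subseteq(\F_p^h)^E$ be the common kernel of the forms (\ref{eq:forms}) over $\mathbb Z/q$. It has $q^{n+1}$ points. Since $n$ is invertible modulo $q$, each member of a circuit of $\cB_n$ is determined on $Z$ by the other members. A function of at most $(n+1)h$ variables over $\F_p$ has degree at most $(p-1)(n+1)h\leq D$. So $Z$ satisfies $\cB_n$ in degree $D$, and so do all translates of its powers $Z^i$.

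We now use the covering argument of \cite{AHLSW}. The group $G=(\F_p^{hi})^E$ is covered by $\lceil(1+\ln|G|)\,|G|/|Z|^i\rceil$ translates of $Z^i$, because that many random translates leave fewer than one point uncovered on average. The encoder names a translate that contains the messages, and the receivers apply the polynomials of that translate. As $i\to\infty$, the number of broadcast symbols divided by the message length $hi$ tends to
\[
2n+3-(n+1)\frac{\log_pq}{h}=n+2+O_n(2^{-h}).
\]
This proves (iii).
\end{proof}

By (ii) and (iii), when $p\mid n$ and $\delta$ is small, the least decoding degree at which $\cN_{\cB_n}[n+2]$ reaches rate $1-\delta$ over $\F_p$ lies between $(\log(1/\delta))^{1/c}$ and $O_n(\log(1/\delta))$. Next we combine complementary sets of primes, so that no choice of ring helps.

\begin{cor}\label{cor:rings}
(i) There are a network with 14 sources and capacity $1$, and a constant $c$, such that $\CC_D^R\leq1-2^{-D^c}$ for every finite ring $R$ and every $D\geq2$.

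(ii) For every $0<\varepsilon<1$ there are $c>0$ and networks with an arbitrarily large number $N$ of sources that are solvable over a binary alphabet, but have $\CC_D^R\leq N^{-1+\varepsilon}$ for every finite ring $R$ and $1\leq D\leq c\sqrt{\log N}$.
\end{cor}

\begin{proof}
If $Z$ satisfies the union of two families on disjoint sets, then its projections $Z_1$ and $Z_2$ satisfy the two families in the same degree, and $\HH(Z)\leq\HH(Z_1)+\HH(Z_2)$.

For (i), take the disjoint union of $\cA_2$ and $\cB_2$, with $8$ intermediate nodes. Coding the two parts separately gives rates tending to $1$. No rate exceeds $1$, since six of the messages and the broadcast message determine all fourteen. For every $p$, Theorem \ref{thm:circuits} applies to one of the two parts, so $\HH(Z)\leq(6-2^{-D^c})k$. Apply Lemma \ref{lem:rings} and enlarge $c$.

For (ii), apply Theorem \ref{thm:cube} with $\varepsilon/3$ to $P=\{2\}$ and to its complement. Take the disjoint union of the two families, each on $N_0=N/2$ points, with $j=3\lfloor N_0^{\varepsilon/3}\rfloor$ intermediate nodes. For one-bit messages, use the linear code over $\F_2$ on the first part. Use the linear code over $\F_3$ on the second part, and send each ternary symbol as two bits. This is a $(1,1)$-solution. For every $p$, Theorem \ref{thm:cube}(ii) applies to one of the parts. Lemma \ref{lem:rings} then gives $\CC_D^R\leq3N_0^{-1+2\varepsilon/3}$, which is at most $N^{-1+\varepsilon}$ for large $N$.
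\end{proof}

\begin{cor}\label{cor:large}
Let $\F$ be a finite field of characteristic $p>D\geq1$. Every index coding network satisfies
\[
\CC_D^{\F}(\cN[j])\leq D^2K_D\,\CC^{\F}_{\mathrm{linear}}(\cN[j]).
\]
\end{cor}

\begin{proof}
A solution over $\F$ is also a solution over $\F_p$, with the same rate and no larger decoding degree. Take a $(k,s)$-solution over $\F_p$, and apply Proposition \ref{prop:linear} to a largest fibre of its encoder, with $t=js$. Broadcasting the coordinates of $L(x)$ in a basis of the image of $L$ gives a linear $(k,D^2K_Ds)$-solution over $\F_p$. The same matrices give a solution over $\F$.
\end{proof}

In particular, $\CC_D^{\F}$ tends to $0$ along the lexicographic sequences of \cite{PS} in every excluded characteristic greater than $D$. We have not proved this for those sequences in characteristics at most $D$. Theorem \ref{thm:gap} covers all excluded characteristics by using different networks.

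\begin{rem}
Theorem \ref{thm:fixed}(ii) would be false if the degree were bounded at the encoder instead of at the receivers. Identify $\F_2^{h-1}$ with an affine hyperplane of $\F_{2^h}$ that misses $0$. On $\cN_{\cB_2}[4]$, broadcast $y_0=z_Cz_{A_1}z_{A_2}z_{A_3}$ and $y_i=z_{B_i}\prod_{j\neq i}z_{A_j}$ for $i=1,2,3$. Then
\[
y_0/y_i=z_Cz_{A_i}/z_{B_i},\qquad y_1y_2y_3/y_0^2=z_{B_1}z_{B_2}z_{B_3}/z_C^2 .
\]
Squaring is a bijection of $\F_{2^h}$, so every receiver can decode. The encoder has degree $4$ over $\F_2$ and the rate is $1-1/h$. By Theorem \ref{thm:fixed}(ii), the decoding degree of these codes must tend to infinity with $h$.
\end{rem}

\end{document}
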